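# The Price of Teaching Only by Counterexamples: Tight Gaps Between the LwEQ and LfS Teaching Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of teaching a finite class of Boolean hypotheses to a sequential learner. In the learning-from-samples (LfS) paradigm, the teacher may show any correctly labeled example. In the learning-with-equivalence-queries (LwEQ) paradigm, the learner queries members of the class that are consistent with its history, and every example must refute the current query. Kumar, Chen, and Singla showed that the LfS teaching dimension is at most the LwEQ teaching dimension, both for collusion-free local rankings and for collusion-free local version space rankings. They asked whether the second inequality can be strict. We show that, over classes with at most $N$ hypotheses, the largest gap in each inequality is $(1+o(1))\log N/\log\log N$. A single construction separates both up to a constant factor. A local learner can be taught it with seven examples, at most one of which is not a counterexample, while every LwEQ learner needs $(1/4-o(1))\log N/\log\log N$ best-case counterexamples for some target. We also show that the union of two classes of bounded LwEQ teaching dimension can be almost as hard as any class of its size.

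## 1 Introduction

A teacher who answers equivalence queries can only point out mistakes. Kumar, Chen, and Singla [1] introduced LwEQ-TD, the number of counterexamples needed when this teacher chooses them as helpfully as possible. They compared it with the teaching dimensions of the LfS paradigm, where the teacher may also give a *confirming example*, one that the learner already labels correctly. For a learner with a fixed global ranking of the hypotheses, the two paradigms have the same complexity.

The comparison was left incomplete for learners whose ranking depends on their current hypothesis. Theorem 5 of [1] gives

$$\text{local-PBTD}\le \text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local}),\qquad \text{lvs-PBTD}\le \text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs}), \tag{1}$$

and Appendix D.2 of [1] asks whether the second inequality has a gap. Theorem 11 there exhibits one ranking that is much slower with counterexamples than with samples. Both sides of (1) are minima over rankings, however, so a separation must defeat the best LwEQ learner for the class.

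We determine the largest gap in both inequalities, including the leading constant. Write $\Lambda(N)=\log N/\log\log N$, with logarithms in base two. Table 1 lists the constructions, and our contributions are as follows.

I. We show that every class of at most $N$ hypotheses can be taught to a collusion-free local learner with $(1+o(1))\Lambda(N)$ counterexamples. This limits any possible gap. (See Section 3.)

II. We show that the largest gap in each inequality of (1) is $(1+o(1))\Lambda(N)$. Moreover, no function of local-PBTD bounds LwEQ-TD, even when the LwEQ learner has an arbitrary query function and may collude with the teacher. (See Section 4.)

III. We show that LwEQ-TD of a union is not bounded in terms of its two parts. We also show that the unbounded separation from local-PBTD depends on the rule that queries are consistent with the history. (See Section 5.)

| Class, of size at most $N$ | LfS upper bound | LwEQ lower bound | LwEQ learners covered |
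|---|---|---|---|
| Marked cube | lvs-PBTD $\le 2$ | $(1-o(1))\Lambda(N)$ | all query functions |
| Relay line, fixed $m\ge2$ | local-PBTD $\le 2m+3$ | $(\frac{m-1}{2m}-o(1))\Lambda(N)$ | all query functions |
| Relay circle, fixed $r\ge7$ | local-PBTD $\le r^2+4$ | $(1-\frac6r)\Lambda(N)$ | all local rankings |

Table 1: Separations for large $N$. Each LfS teaching sequence contains at most one confirming example.

### 1.1 Background and Related Work

**Equivalence queries.** The model is due to Angluin [2]. Angluin and Dohrn [3] showed that $O(\log N)$ random counterexamples suffice in expectation. Braverman et al. [4] proved an expected bound linear in the Littlestone dimension [5] for all symmetric counterexample generators, and showed that it is tight for the worst such generator. The closest work to ours is [1]. We know of no earlier unbounded separation of the two sides of either inequality in (1).

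**Sequential teaching.** Local preferences were introduced by Chen et al. [6]. Mansouri et al. [7, 8] developed the ranking framework and the sequential notion of collusion-freeness used here. They proved that lvs-PBTD is at most linear in the VC dimension, and [8] gives a counting lower bound for the powerset. Counting all example sequences cannot separate LwEQ from LfS, since it bounds both. Our lower bounds instead limit how often the teacher has many counterexamples to choose from. Encoding a target in the choice of examples is a familiar device [9], and our constructions use it to the extent that the definition in [7] allows.

**Batch teaching.** The recursive teaching dimension (RTD) is at most quadratic in the VC dimension [10], and a recent preprint [11] shows that this is tight. Other recent bounds use the Littlestone dimension [12]. They do not imply our upper bound, because the powerset has RTD equal to $\log N$. Our proof uses two standard ideas: induction on the Littlestone dimension [5], and a random path in a mistake tree, as in lower bounds for online learning [13].

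## 2 Problem Setup

**Teaching framework.** The instance space $\mathcal X$ is finite, $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has at least two members, and $h_0\in\mathcal H$ is the initial hypothesis. Examples are labeled by the target $h^*\in\mathcal H$. An example *refutes* the hypotheses that disagree with it. The version space $\mathcal H(Z)$ consists of the hypotheses refuted by no example in $Z$. We write $[k]=\{1,\dots,k\}$.

**Query protocol.** A query function $\ell$ maps a history $Z$ and the previous hypothesis $h$ to a nonempty set $\ell(Z,h)\subseteq\mathcal H(Z)$ of possible next queries. Following [1], set $D_\ell(Z,h,h^*)=0$ if $\ell(Z,h)=\{h^*\}$, and otherwise

$$D_\ell(Z,h,h^*)=1+\max_{h'\in\ell(Z,h)\setminus\{h^*\}}\ \min_{z\text{ refuting }h'}D_\ell(Z\cup\{z\},h',h^*).$$

Then $\text{LwEQ-TD}(\ell)=\max_{h^*}D_\ell(\emptyset,h_0,h^*)$. For a family of query functions we take the minimum over the family. The family of all query functions is $\mathcal L_{\rm all}$.

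**Rankings.** A local version space (lvs) ranking $\sigma(h';V,h)$ selects the minimizers $h'$ in the version space $V$, given the current hypothesis $h$. It is *local* if its values do not depend on $V$. It is *collusion-free* if a uniquely selected hypothesis, once current, remains uniquely selected under any further examples consistent with it. The collusion-free families are $\Sigma^{\rm CF}_{\rm local}\subseteq\Sigma^{\rm CF}_{\rm lvs}$.

Every ranking we construct has no ties and puts the current hypothesis first, so it is collusion-free. None of our lower bounds assumes collusion-freeness.

**Teaching from samples.** In the LfS protocol [7], the learner starts at $h_0$ and applies its ranking after each example, with ties resolved adversarially. The cost of a ranking is the number of examples, at least one, needed to make it uniquely select the worst-case target. The minimum costs over $\Sigma^{\rm CF}_{\rm local}$ and $\Sigma^{\rm CF}_{\rm lvs}$ are local-PBTD and lvs-PBTD. In particular, lvs-PBTD $\le$ local-PBTD.

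## 3 The Largest Possible Value of LwEQ-TD

We begin with the upper bound against which the separations are measured.

**Theorem 1.** *For every class of at most $N$ hypotheses and every initial hypothesis, both $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})$ and local-PBTD are at most*

$$\left(1+O\!\left(\frac{\log\log\log N}{\log\log N}\right)\right)\Lambda(N).$$

A class of small Littlestone dimension is easy to teach. Any other class has a deep mistake tree, and most targets disagree with a random path of that tree in many places. The teacher's choice among these places conveys about $\log\log N$ bits, which a local learner can record by moving to a suitable leaf. The proof is in Appendix C.

## 4 The Gap Between the LwEQ and LfS Paradigms

### 4.1 Warm-up: Rankings That See the Version Space

**Definition 4.1 (Marked cube).** Let $\beta\in\{0,1\}$ and $\mathcal X=[n]\cup\{w\}\cup\{x_c:c\in\{0,1\}^n\}$. The class has $2^{n+1}+1$ hypotheses:

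- for each $c$, the hypothesis $a_c$ equals $c$ on $[n]$ and is zero elsewhere;
- for each $c$, the hypothesis $d_c$ is one exactly at $x_c$;
- $h_0$ is zero on $[n]$, one at $w$, and $\beta$ at every $x_c$.

**Theorem 2.** *For every sufficiently large $N$, there are classes of size at most $N$, with initial hypotheses, that satisfy respectively:*

*(a) lvs-PBTD $\le2$ and $\text{LwEQ-TD}(\mathcal L_{\rm all})\ge(1-o(1))\Lambda(N)$;*

*(b) $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})\le2$ and local-PBTD $\ge(1-o(1))\Lambda(N)$.*

Part (a), with $\beta=0$, answers the question in [1]. The confirming example $(x_c,0)$ removes only $d_c$, so an lvs learner can read $c$ from the version space. A local learner cannot read $c$ in this way, which gives part (b) with $\beta=1$. Separating local-PBTD from LwEQ-TD therefore needs a different mechanism.

### 4.2 Local Rankings Against All Query Functions

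The next two classes contain two *gates* $g_0,g_1$ and two *gate instances* $w_0,w_1$. The gate $g_i$ is the only hypothesis that labels $w_i$ with one. The initial hypothesis is $g_0$. An LfS teacher can give $(w_0,0)$ and $(w_1,0)$ in either order. This sends one bit and refutes nothing but the gates.

**Definition 4.2 (Relay line).** Fix $m\ge2$ and $D>2m$, and let $n=\lceil\log(\binom Dm+1)\rceil$. Give each $m$-subset $S\subseteq[D]$ its own nonzero code $c(S)\in\{0,1\}^n$. Besides $w_0,w_1$, the instance space has five disjoint blocks: $L$ and $R$ are copies of $[D]$, the block $I$ has size $n$, and $K^+,K^-$ have size $2n$. The hypotheses are as follows.

| Hypothesis | $L$ | $I$ | $R$ | $K^+$ | $K^-$ |
|---|---|---|---|---|---|
| $a^-_{S,S'}$ | $0$ | $0$ | $0$ | $0$ | $c(S)c(S')$ |
| $p^+_U$ | $\chi_U$ | $0$ | $0$ | $0$ | $0$ |
| $q^-_{S,U}$ | $\bar\chi_U$ | $c(S)$ | $0$ | $1$ | $1$ |
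| $g_0,\ g_1$ | $1$ | $0$ | $0$ | $1$ | $1$ |
| $q^+_{S,U}$ | $1$ | $c(S)$ | $\chi_U$ | $1$ | $1$ |
| $p^-_U$ | $1$ | $1$ | $\bar\chi_U$ | $0$ | $0$ |
| $a^+_{S,S'}$ | $1$ | $1$ | $1$ | $c(S)c(S')$ | $0$ |

Here $S,S'$ range over the $m$-subsets of $[D]$. The set $U$ ranges over subsets of size at most $m$, and is nonempty in the two $q$ rows. The entries $0$ and $1$ denote constant vectors, $\chi_U$ is the indicator of $U$, and $\bar\chi_U$ is its complement.

**Theorem 3.** *Fix $m\ge2$. For every sufficiently large $N$, there is a relay line of size at most $N$ with*

$$\text{local-PBTD}\le2m+3,\qquad \text{LwEQ-TD}(\mathcal L_{\rm all})\ge\left(\frac{m-1}{2m}-o(1)\right)\Lambda(N).$$

*The upper bound uses at most one confirming example per target.*

The case $m=2$ gives the seven-example separation. Together with Theorem 2(b), it shows that neither of local-PBTD and $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})$ is bounded by a function of the other.

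To teach $a^+_{S,S'}$, the teacher spells out $S$ in $L$ and then $S'$ in $R$. To teach $a^-_{S,S'}$, it starts in $R$ and continues in $L$. A first example from any other block destroys half of the relevant route. No hypothesis has both a zero in $L$ and a one in $R$, so no query opens both routes. The LwEQ learner must therefore choose a route before the teacher can safely tell it which one is needed.

### 4.3 The Sharp Constant for Local Rankings

Arranging many routes on a circle makes a wrong start destroy almost a whole route.

**Definition 4.3 (Relay circle).** Fix $r\ge7$ and $D>r$. The *stations* are the residues modulo $2r+2$. Besides $w_0,w_1$, the instance space has a block $X_j=Y_j\sqcup I_j$ for each station $j$, where $Y_j$ is a copy of $[D]$ and $|I_j|=n$. The gate $g_0$ is one only at $w_0$, and $g_1$ is its complement.

Every other hypothesis has a station $s$, a set $U\subseteq[D]$ with $|U|\le r$, and its own tag in $\{0,1\}^n$. We take $n$ to be the least integer that allows distinct tags. The hypothesis equals $\chi_U$ on $Y_s$ and its tag on $I_s$. Elsewhere it is

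$$1\text{ on }X_{s-r-1},\dots,X_{s-1},\qquad 0\text{ on }X_{s+1},\dots,X_{s+r}\text{ and on }w_0,w_1. \tag{2}$$

There are two *entries*, at stations $0$ and $r+1$, with empty sets. For each station $i$ there is also a *branch* $i$, which consists of:

- a *root* at station $i-r$, with empty set;
- a *relay* $(i;S_1,\dots,S_{k-1},U)$ at station $i-r-1+k$, with set $U$, for every $k\in[r]$, all $r$-subsets $S_1,\dots,S_{k-1}$, and every nonempty $U$ of size at most $r$;
- a *goal* $a(i;S_1,\dots,S_r)$ at station $i$, with empty set, for all $r$-subsets $S_1,\dots,S_r$.

**Theorem 4.** *Fix $r\ge7$. For every sufficiently large $N$, there is a relay circle of size at most $N$ with local-PBTD $\le r^2+4$ on which every local ranking $\sigma$ has*

$$\text{LwEQ-TD}(\sigma)\ge(1-6/r)\Lambda(N).$$

*The upper bound uses at most one confirming example per target.*

Since $r$ can be arbitrarily large, Theorems 1, 2(a), and 4 determine both gaps.

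**Corollary 5.** *Maximize over classes of size at most $N$ and their initial hypotheses. The maximum of $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})-\text{local-PBTD}$ and the maximum of $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})-\text{lvs-PBTD}$ are both $(1+o(1))\Lambda(N)$.*

## 5 The Role of Consistent Queries

With worst-case counterexamples, a union of two classes can be learned by running their learners one after the other. With best-case counterexamples this fails, because the first attempt may refute the hypotheses that the second attempt needs. The result resembles the non-union theorem of inductive inference [14].

**Theorem 6.** *Fix $r\ge7$. For every sufficiently large $N$, there are classes $\mathcal H^0,\mathcal H^1$ on one domain, with $|\mathcal H^0\cup\mathcal H^1|\le N$, such that:*

- *each has $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})\le r^2+2$ from a suitable initial hypothesis;*
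- *their union has $\text{LwEQ-TD}(\mathcal L_{\rm all})\ge(1-6/r)\Lambda(N)$ from every initial hypothesis.*

The requirement $\ell(Z,h)\subseteq\mathcal H(Z)$ is part of the model of [1]. Theorem 3 would be false without it.

**Proposition 7.** *Suppose local-PBTD $\le k$. Then some learner that remembers the whole interaction and may query any member of $\mathcal H$, including refuted ones, can be taught every target with at most $(k+1)4^k$ counterexamples.*

## 6 Concluding Discussions

Neither inequality in (1) can be reversed, even up to an arbitrary function. Restricting the teacher to counterexamples can raise a bounded teaching cost to almost the largest value possible for the size of the class.

Two quantitative questions remain open. For bounded local-PBTD and *arbitrary* query functions, our bounds place the extremal coefficient of $\Lambda(N)$ between $1/2$ and $1$. We also do not know the least value of local-PBTD that allows an unbounded gap, although seven suffices. Finally, our classes are built to exploit the signaling that sequential collusion-freeness permits. It would be interesting to know whether a stricter notion restores the equivalence of the two paradigms.

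## A List of Appendices

- Appendix B gives one tool for upper bounds and one for lower bounds.
- Appendix C proves Theorem 1.
- Appendix D proves Theorems 2, 3, and 4.
- Appendix E proves Theorem 6 and Proposition 7.

## B Steering Trees and Wide Counterexamples

A local ranking without ties gives each hypothesis a *list* of all hypotheses. The learner moves to the first unrefuted member of its current hypothesis's list.

### B.1 A Tool for Upper Bounds

**Definition B.1.** A *steering tree* for a nonempty class $S$ is a rooted tree with vertex set $S$ and ordered children. Each vertex $v$ with a parent $u$ carries an instance $x_v$ such that:

- **(T1)** $v$ and all its descendants disagree with $u$ on $x_v$;
- **(T2)** every earlier sibling of $v$ agrees with $u$ on $x_v$.

**Lemma 8.** *(a) If $\mathcal H$ has a steering tree of depth $k$ rooted at $h_0$, then $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm local})\le k$ and local-PBTD $\le k$.*

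*(b) Suppose $\mathcal H=\{g_0,g_1\}\sqcup\mathcal H^0\sqcup\mathcal H^1$, where $g_0,g_1$ are gates and each $\mathcal H^i$ has a steering tree of depth at most $k$. Then local-PBTD $\le k+2$ from $g_0$, with at most one confirming example per target.*

*Proof.* Let the list of each tree vertex begin with the vertex itself, followed by its children in order. Suppose the learner is at $u$ and the target lies in the subtree of its child $v$. The teacher gives the instance $x_v$, which is a counterexample by (T1). By (T2), it also refutes all earlier siblings of $v$. By (T1) along the path from the root, $v$ agrees with every example given so far. So the learner moves to $v$. This proves (a), where in the LfS protocol $h_0$ is taught by any one example.

For (b), let the list of $g_0$ begin with $g_0$, $g_1$, and the root of $\mathcal H^1$. Let the list of $g_1$ begin with $g_1$ and the root of $\mathcal H^0$. The sequence $(w_0,0),(w_1,0)$ leads through $g_1$ to the root of $\mathcal H^0$. The sequence $(w_1,0),(w_0,0)$ first confirms $g_0$ and then leads to the root of $\mathcal H^1$. Neither sequence refutes a member of $\mathcal H^0\cup\mathcal H^1$, so the teacher can continue as in (a). The targets $g_0$ and $g_1$ are taught by $(w_0,1)$ and $(w_0,0)$, respectively. ∎

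### B.2 A Tool for Lower Bounds

A *strategy* maps each ordered history of counterexamples to an unrefuted query in $\mathcal H$. A *run* for $h^*$ is a sequence of counterexamples to the successive queries, labeled by $h^*$. It is *successful* if the next query is $h^*$.

If $\text{LwEQ-TD}(\ell)\le T$, then breaking the ties of $\ell$ by a fixed order gives a strategy under which every target has a successful run of length at most $T$. This follows by induction from the recursion for $D_\ell$. For a local ranking, the resulting strategy is described by lists. The same tie-breaking applies to the LfS protocol.

Fix disjoint nonempty blocks $Y_1,\dots,Y_B\subseteq\mathcal X$ with union $Y$, and an integer threshold $m$. A counterexample is *wide* if its instance lies in a block on which the query and the target differ in more than $m$ places.

**Lemma 9.** *Suppose all members of $A\subseteq\mathcal H$ agree on $Y$. Suppose that, under one strategy, each has a successful run of length at most $T$ with at most $W$ wide counterexamples. Then*

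$$|A|\le |Y|^W\,(|\mathcal X\setminus Y|+mB+2)^T .$$

*Proof.* Let $s=|\mathcal X\setminus Y|+mB$. The targets agree on $Y$, so each query determines a set of at most $s$ instances that contains every possible non-wide counterexample. Encode a run by a word of length $T$ over $[s]\cup\{\text{wide},\text{stop}\}$, together with its wide instances padded to a list of length $W$. A counterexample's label is the opposite of the query's label, so the code determines the run. A successful run determines its target. ∎

## C The Largest Possible Value of LwEQ-TD (Section 3)

A *mistake tree* in $S$ is a complete binary tree with instances at its internal nodes and labels $0,1$ on the two edges leaving each such node. Each leaf carries a member of $S$ consistent with its path. The largest depth of a mistake tree is the Littlestone dimension $\mathrm{Ldim}(S)\le\log|S|$.

For real $K\ge1$, let $f(K)$ be the least integer such that every nonempty class of size at most $K$ has a steering tree of at most that depth, with some root.

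**Lemma 10.** *(a) Every nonempty $S$ has a steering tree of depth at most $\mathrm{Ldim}(S)$. Hence $f(K)\le\log K$.*

*(b) For every $h\in S$, there is a steering tree for $S$ rooted at $h$ of depth at most $1+f(|S|)$.*

*Proof.* (a) We use induction on $|S|$, the singleton case being trivial. Split $S$ by an instance $x$ on which it is not constant. At least one part has smaller Littlestone dimension than $S$, since otherwise $x$ could be the root of a deeper mistake tree. Attach the steering tree of that part as the last child of the other part's root, with instance $x$. Both (T1) and (T2) hold.

(b) Enumerate $\mathcal X$ as $x_1,x_2,\dots$. Let $S_i$ contain the hypotheses whose first disagreement with $h$ is at $x_i$. Attach a steering tree of each nonempty $S_i$ to $h$, with instance $x_i$, in decreasing order of $i$. Members of $S_j$ with $j>i$ agree with $h$ on $x_i$, which gives (T2). ∎

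**Lemma 11.** *For integers $b\ge9$ and $k\ge1$, and for $K\ge9\cdot2^{kb}$,*

$$f\big(K(b/9)^k\big)\le\max\{kb,\ k+1+f(K)\}.$$

*Proof.* Classes of Littlestone dimension below $kb$ are covered by Lemma 10(a). For the others, we prove the following claim by induction on $j=0,\dots,k$.

> If $|S|\le K(b/9)^j$ and $E\subseteq S$ is the leaf set of a mistake tree of depth $jb$, then $S$ has a steering tree of depth at most $j+1+f(K)$ whose root is in $E$.

The case $j=0$ is Lemma 10(b). Let $j\ge1$ and $M=K(b/9)^j$.

*Choosing a path.* Take $b$ uniformly random steps down the mistake tree, obtaining $(x_1,y_1),\dots,(x_b,y_b)$. For a fixed $h$, the indicators of $h(x_i)\ne y_i$ are independent fair bits. Call $h$ *close* if fewer than $b/4$ of them equal one. By Chebyshev's inequality, this has probability at most $4/b$. Fix a path for which at most $4M/b$ members of $S$ are close.

*Partitioning the class.* We split $S$ into $S_0,\dots,S_b$. Put each close hypothesis and each member of $E$ into $S_i$, where $i$ is its first disagreement with the path, or into $S_0$ if there is none.

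Place the remaining hypotheses one at a time. Each such $h$ goes to a part $S_i$ with $h(x_i)\ne y_i$, choosing the one that has so far received the fewest of these remaining hypotheses. There are always at least $b/4$ choices, so no part receives more than $4M/b+1$ of them.

Each part contains at most half of $E$, and $2\le|E|\le K/9\le M/b$. Therefore

$$|S_i|\le 8M/b+1+|E|/2\le 9M/b=K(b/9)^{j-1}.$$

*Joining the trees.* The set $S_0\cap E$ consists of the leaves below the end of the path. For $i\ge1$, the set $S_i\cap E$ consists of the leaves whose paths first depart from it at step $i$. Each of these sets contains the leaf set of a mistake tree of depth $(j-1)b$. By induction, $S_i$ has a steering tree of depth at most $j+f(K)$ with a root $v_i\in S_i\cap E$.

Append $v_b,\dots,v_1$ after the existing children of $v_0$, with instances $x_b,\dots,x_1$. Since $v_0$ agrees with the whole path, (T1) follows from the definition of $S_i$. An earlier sibling of $v_i$ either lies in $S_0$ or is some $v_{i'}$ with $i'>i$. In both cases it labels $x_i$ with $y_i$, which gives (T2). ∎

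*Proof of Theorem 1.* Let $K_t=9\cdot2^{kb}(b/9)^{kt}$. Lemma 10(a) gives $f(K_0)\le kb+4$, and Lemma 11 then gives $f(K_t)\le kb+4+t(k+1)$. For large $N$, put

$$\nu=\log N,\qquad k=\lceil\log\nu\rceil,\qquad b=\left\lceil\frac{\nu}{\log^3\nu}\right\rceil,\qquad t=\left\lceil\frac{\nu}{k\log(b/9)}\right\rceil .$$

Then $K_t\ge N$, $kb=O(\nu/\log^2\nu)$, and $\log(b/9)=\log\nu-O(\log\log\nu)$. Hence

$$f(N)\le kb+k+5+\left(1+\frac1k\right)\frac{\nu}{\log(b/9)}=\left(1+O\!\left(\frac{\log\log\nu}{\log\nu}\right)\right)\frac{\nu}{\log\nu}.$$

By Lemma 10(b), prescribing the root $h_0$ costs one more level. Lemma 8(a) completes the proof. ∎

## D The Gap Between the Two Paradigms (Section 4)

### D.1 Marked Cube

*Proof of Theorem 2.* Take the largest $n$ with $2^{n+1}+1\le N$. Both upper bounds use the following ranking. The current hypothesis comes first. If the version space is $\mathcal H\setminus\{h_0,d_c\}$, then $a_c$ comes next. The others follow in a fixed order beginning with $a_{0\cdots0}$.

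*(a) Let $\beta=0$.* In the LfS protocol, $(x_c,0),(w,0)$ teaches $a_c$. The single examples $(x_c,1)$ and $(w,1)$ teach $d_c$ and $h_0$. So lvs-PBTD $\le2$.

For the lower bound, apply Lemma 9 to the targets $a_c$, with the single block $Y=\mathcal X\setminus[n]$ and threshold $1$. Every hypothesis labels at most one point of $Y$ with one, so no counterexample is wide. A query function of cost $T$ therefore satisfies $2^n\le(n+3)^T$.

*(b) Let $\beta=1$.* The first query is $h_0$. The counterexample $(x_c,0)$ leads directly to $a_c$. For the target $d_c$, the counterexample $(w,0)$ leads to $a_{0\cdots0}$, and then $(x_c,1)$ leaves only $d_c$. So $\text{LwEQ-TD}(\Sigma^{\rm CF}_{\rm lvs})\le2$.

Now fix a local ranking of LfS cost $k$, and break its ties. Consider a sequence of $t\le k$ examples for $a_c$ that produces hypotheses $h_1,\dots,h_t=a_c$. Its examples outside $[n]$ are negative. Together they refute at most $t+1$ hypotheses, namely $h_0$ and at most one $d_{c'}$ per example.

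Record two items at step $i$. The first is the example if its instance is in $[n]$, and a blank otherwise. The second is the number $j_i$ of hypotheses that

- precede $h_i$ on the list of $h_{i-1}$,
- agree with all examples from $[n]$ given so far, and
- were not counted at an earlier step.

Every counted hypothesis has been refuted by an example outside $[n]$, so $\sum_i j_i\le t+1$. The record determines $h_i$ and the newly counted hypotheses by induction: $h_i$ is the $(j_i+1)$-st member of the list that satisfies the last two conditions. There are at most $(2n+1)^t\binom{2t+1}{t}\le(8n+4)^t$ records of length $t$. Summing over $t\le k$ gives $2^n\le(8n+5)^k$.

In both parts, the resulting lower bound is $(1-o(1))\,n/\log n=(1-o(1))\Lambda(N)$. ∎

### D.2 Relay Line

*Proof of Theorem 3.* The hypotheses in Definition 4.2 are distinct, and their number is $\Theta(D^{2m})$ for fixed $m$. Take the largest $D$ for which this number is at most $N$. Then $\log N=2m\log D+O(1)$.

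*Upper bound.* The hypotheses with superscript $+$ form the following steering tree, rooted at $p^+_\emptyset$. We set $\max\emptyset=0$.

- If $|U|<m$, the children of $p^+_U$ are $p^+_{U\cup\{y\}}$ for $y>\max U$, with instance $y\in L$.
- If $|S|=m$, the children of $p^+_S$ are $q^+_{S,\{y\}}$ for $y\in[D]$, with instance $y\in R$.
- If $|U|<m$, the children of $q^+_{S,U}$ are $q^+_{S,U\cup\{y\}}$ for $y>\max U$, with instance $y\in R$.
- The only child of $q^+_{S,S'}$ is $a^+_{S,S'}$, with any instance in $R\setminus S'$.

On each child's instance, the parent and the siblings are zero, while the child and its descendants are one. Thus (T1) and (T2) hold, and the depth is $2m+1$. Exchanging $L$ with $R$ and the two labels gives a steering tree for the hypotheses with superscript $-$. Lemma 8(b) gives local-PBTD $\le2m+3$.

*Lower bound.* Fix a strategy. Let $A^+$ and $A^-$ be the sets of hypotheses $a^+_{S,S'}$ and $a^-_{S,S'}$. Use the blocks $L,R$ with threshold $m$.

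Answer each query $g_i$ with $(w_i,0)$ until the strategy queries a non-gate $u$. This takes at most two answers. For targets in $A^+\cup A^-$, the only counterexample to $g_i$ on a gate instance is $(w_i,0)$, and non-gates have none. Hence, in any run for such a target, the first counterexample $z$ outside the gate instances answers $g_0$, $g_1$, or $u$. A run with no such $z$ has no wide counterexample.

By the table, $u$ is all one on $L$ or all zero on $R$. Suppose first that it is all one on $L$, and take a target in $A^+$. Then $g_0,g_1,u$ agree with the target on $L$, so $z$ lies outside $L$. We show that the run has at most $m+1$ wide counterexamples.

*Case 1: $z$ is positive.* It lies in $I\cup R\cup K^+$, so it refutes every $a^-$ and every $p^+$. All remaining hypotheses have at most $m$ zeros on $L$. Hence every wide counterexample, including $z$ if it is wide, is a new positive example in $R$. It answers a query with more than $m$ zeros on $R$, and by the table such a query has at most $m$ ones there. After $m+1$ wide counterexamples, no such query is consistent.

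*Case 2: $z$ is negative.* It lies in $K^+\cup K^-$, so it is not wide, and it refutes both gates and every $q^+$ and $q^-$. Among the remaining hypotheses, only those of type $a^-$ or $p^+$ admit a wide counterexample. These have at most $m$ ones on $L\cup R$. Each wide counterexample is a new positive example in $L\cup R$, so again there are at most $m+1$.

Now suppose that $u$ is all zero on $R$, and take a target in $A^-$. Then $z$ lies outside $R$. If $z$ is in $L\cup I$, or is a positive example in $K^-$, it refutes every $a^+$ and every $p^-$. Otherwise it is a negative example in $K^+\cup K^-$, and it refutes both gates and every $q^+$ and $q^-$. The two counting arguments above apply with $L,R$ exchanged and the labels on these blocks reversed.

Thus Lemma 9 applies with $W=m+1$ to one of $A^+,A^-$. If every target has a successful run of length at most $T$, then

$$\binom Dm^2\le(2D)^{m+1}(5n+2m+4)^T .$$

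Since $n=O(\log D)$,

$$T\ge\frac{(m-1)\log D-O(1)}{\log\log D+O(1)}=\left(\frac{m-1}{2m}-o(1)\right)\Lambda(N).\qquad∎$$

### D.3 Relay Circle

Hypotheses at one station have different tags. By (2), hypotheses at stations $s$ and $s+k$ differ on $X_{s+r+1}$ if $1\le k\le r$, and on $X_{s+1}$ if $k=r+1$. So all the listed hypotheses are distinct.

Let $A_i$ be the set of goals of branch $i$. For fixed $r$, both $|A_i|=\binom Dr^r$ and $|\mathcal H|$ are $\Theta(D^{r^2})$, and $n=O(\log D)$. Take the largest $D$ with $|\mathcal H|\le N$, so that $\log N=r^2\log D+O(1)$.

By (2), a positive example in $X_j$ refutes all hypotheses at stations $j-r,\dots,j-1$. A negative example in $X_j$ refutes all those at stations $j+1,\dots,j+r+1$.

**Lemma 12.** *The non-gates split into two classes $\mathcal H^0,\mathcal H^1$, each with a steering tree of depth $r^2+2$.*

*Proof.* We first build a tree for branch $i$. Consider a relay $(i;S_1,\dots,S_{k-1},U)$ at station $j$. Its instance is $y=\max U$ in $Y_j$, and its parent is obtained by deleting $y$ from $U$. If this empties $U$, the parent is the relay $(i;S_1,\dots,S_{k-1})$ when $k>1$, and the root when $k=1$.

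The parent and all siblings are zero at $y$. The relay and each of its descendants is either at station $j$ with a set containing $y$, or at one of the stations $j+1,\dots,i$. In both cases it is one at $y$. So (T1) and (T2) hold.

Attach $a(i;S_1,\dots,S_r)$ as the only child of $(i;S_1,\dots,S_r)$, with an instance in $Y_{i-1}\setminus S_r$. This gives a steering tree of depth $r^2+1$. Every hypothesis in it is zero on $Y_i$.

Now take the entry at station $s\in\{0,r+1\}$. For $k\in[r+1]$, let its $k$-th child be the root at station $s+k$. This is the root of branch $i=s+k+r$, and we give it any instance in $Y_i$. The stations $i+1,\dots,i+r+1$ are all one on $Y_i$. Modulo $2r+2$, they are $s+k-r-1,\dots,s+k-1$, so they include the stations of the entry and of its earlier children. Hence (T1) and (T2) hold. The two entries together receive every branch exactly once. ∎

From now on, wide counterexamples refer to the blocks $Y_j$ with threshold $r$.

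**Lemma 13.** *Let $u$ be a hypothesis at station $i-1$. A run for a target in $A_i$ whose first three counterexamples refute $u$ has at most $4r+9$ wide counterexamples.*

*Proof.* Relabel the stations so that $i=0$. By (2), the target and $u$ can differ only on $X_{-1}$, $X_0$, and $X_r$. An example that refutes $u$ is therefore positive in $X_{-1}$, positive in $X_0$, or negative in $X_r$. In each case, it refutes all hypotheses at stations $-r,\dots,-2$.

The wide counterexamples after the first three rounds are of three kinds.

1. The query is a gate. This happens at most twice.
2. The query is at station $s$, and the instance is in $Y_j$ with $j\ne s$. Then the whole station $s$ is refuted. This happens at most $2r+2$ times.
3. The query is at station $s$, and the instance is in $Y_s$. The query has at most $r$ ones there and the target is constant there, so the target must be all one on $Y_s$. Thus $s\in\{-r-1,\dots,-1\}$, and of these stations only $-r-1$ and $-1$ can still be queried. Each is entirely refuted by $r+1$ positive examples in its own block $Y_s$. This happens at most $2(r+1)$ times.

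The total is at most $3+2+(2r+2)+2(r+1)=4r+9$. ∎

*Proof of Theorem 4.* The upper bound follows from Lemmas 12 and 8(b).

For the lower bound, fix a local ranking and break its ties. We find a non-gate $u$, depending only on the lists, that every run of length at least three refutes within its first three rounds. Let $v_1$ be the first query.

- If $v_1$ is not a gate, take $u=v_1$.
- Otherwise, let $v_2$ be the first hypothesis other than $v_1$ on the list of $v_1$. If $v_2$ is not a gate, take $u=v_2$. Either the first counterexample refutes it, or it is the second query.
- If $v_2$ is the other gate, it is the complement of $v_1$. It therefore survives the first counterexample and is the second query. Take $u$ to be the first non-gate on its list. After two counterexamples both gates are refuted, so $u$ is either refuted already or is the third query.

Let $u$ be at station $i-1$. By Lemma 13, every run for a target in $A_i$ has at most $4r+9$ wide counterexamples, which is also trivially true of runs shorter than three. The members of $A_i$ agree on every $Y_j$. If the ranking has cost $T$, Lemma 9 gives

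$$\binom Dr^r\le\big((2r+2)D\big)^{4r+9}\big((2r+2)(n+r)+4\big)^T. \tag{3}$$

Hence $T\ge\big(1-\frac{4r+9}{r^2}-o(1)\big)\Lambda(N)$. Since $4r+9<6r$, this is at least $(1-6/r)\Lambda(N)$ for large $N$. ∎

## E The Role of Consistent Queries (Section 5)

*Proof of Theorem 6.* Take the classes $\mathcal H^0,\mathcal H^1$ of Lemma 12. Lemma 8(a) gives the upper bounds, with the entries as initial hypotheses. The union contains no gate, so the first query $u$ of any strategy for it is at some station $i-1$. The first counterexample refutes $u$. Lemmas 13 and 9 then give (3), and hence the lower bound. ∎

*Proof of Proposition 7.* Fix a local ranking of LfS cost at most $k$, and break its ties. Each word in $\{\text{ask},\text{move}\}^{2k}$ with at most $k+1$ asks defines a *trial*.

A trial starts with the anchor $h_0$ and an empty set $Z$ of examples. Its *candidate* is the first hypothesis on the anchor's list that is consistent with $Z$. On "ask", it queries the candidate and adds the counterexample to $Z$. On "move", it makes the candidate the new anchor. The learner performs all trials in turn, so it makes at most $(k+1)4^k$ queries. It remains to show that the teacher can make one trial query the target.

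Let $z_1,\dots,z_t$, with $t\le k$, be an LfS teaching sequence that produces $h_1,\dots,h_t=h^*$. We build a word in $t$ phases. In phase $i$, the anchor is $h_{i-1}$ and $Z\subseteq\{z_1,\dots,z_i\}$, so $h_i$ is consistent with $Z$.

If the candidate is not $h_i$, it precedes $h_i$ on the anchor's list. It is therefore refuted by some $z_j\notin Z$ with $j\le i$. Append "ask", and let the teacher give $z_j$. Once the candidate is $h_i$, append "move" if $i<t$, and a final "ask" if $i=t$.

Each $z_j$ is used at most once. So the word has at most $t+1$ asks and $t-1$ moves, and it can be padded with moves to length $2k$. Its trial queries $h^*$. ∎
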